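\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,algorithm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\QStat}{\mathsf{QStat}}

\title{Quantum Local Privacy and Quantum Statistical Queries\\
without Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum statistical queries and locally differentially private measurements
are two ways of limiting what a learner sees of an unknown quantum state.
Angrisani and Kashefi proved that each can simulate the other. The harder
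direction of their theorem, like its classical predecessor, rests on the
analysis of a rejection sampler driven by an inexact oracle. In this work we
give a simpler proof, made of one induction and one union bound. We draw a
fixed list of candidate outcomes and choose among them in a single pass, while
the law of the current choice moves along a straight line from a known
distribution to the desired one. The bounds improve as well. An
$\epsilon$-private measurement is simulated to total variation distance $\beta$
by exactly $\lceil e^\epsilon\rceil-1$ non-adaptive queries of tolerance
$\beta/e^{\epsilon}$, in place of an expected $O(e^\epsilon)$ queries of
tolerance $\Theta(\beta/e^{2\epsilon})$. For $\epsilon\le\log 2$, one query
suffices.
\end{abstract}

\section{Introduction}
A quantum device with little memory has to measure the copies of its input one
by one, and often delivers nothing more than approximate expectation values.
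The \emph{quantum statistical query} (QSQ) model of Arunachalam, Grilo and Yuen
\cite{AGY}, which builds on the classical model of Kearns \cite{Kearns},
describes a learner in this position.

Privacy leads to a restriction of a different kind. If the owners of the copies
do not trust the learner, they may agree to perform only those measurements
whose outcome probabilities change by a bounded factor from one input state to
another. Such \emph{locally differentially private} (LDP) measurements go back
to Aaronson and Rothblum \cite{AR}. For classical data, Kasiviswanathan et al.\
\cite{KLNRS} discovered that the two restrictions have the same power.
Angrisani and Kashefi established the quantum version
(\cite{AK}, Theorems 4.1 and 4.2), in the following form.
\begin{enumerate}
\item[(a)] The mean outcome of a measurement with values in $\{1,\dots,k\}$ can
be estimated within $\pm\tau$, with failure probability $\beta$, from
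$O(k^2\log(1/\beta)/(\epsilon^2\tau^2))$ measurements that are $\epsilon$-LDP.
\item[(b)] The outcome of an $\epsilon$-LDP measurement can be sampled, up to
total variation distance $\beta$, using an expected $O(e^\epsilon)$ quantum
statistical queries of tolerance $\Theta(\beta/e^{2\epsilon})$.
\end{enumerate}
The substance of the equivalence is in (b), which turns QSQ lower bounds into
lower bounds for private learning. The only proof of (b) that we know is the
one in \cite{AK}, adapted from (\cite{KLNRS}, Lemma 5.8). It proposes outcomes
until one is accepted, and its analysis has four parts. The additive error of
the oracle is converted into a multiplicative one. The acceptance rule is given
enough slack to remain a probability. The output law is conditioned on
acceptance, an event whose probability the oracle can influence. Lastly, the
random number of rounds is bounded.

\paragraph{Our contribution.}
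We prove (b) with a different simulator, for which none of these four parts
arises (Section~\ref{sec:hard}). Let $\lambda_w$ be the smallest probability
that any state gives to the outcome $w$, and let $p(w)$ be its probability in
the unknown state. The surplus $p-\lambda$ is unknown, but its total mass is
known. Moreover, if we cut it into $r=\lceil e^\epsilon\rceil-1$ equal slices,
privacy says that each slice lies below $\lambda$. We therefore start from a
sample drawn in proportion to $\lambda$ and add the slices one at a time, at
the price of one query and one coin toss each. With exact answers the result
has law exactly $p$. With inexact answers, each of the $r$ coins changes with
probability at most the tolerance.

The argument works for every $\epsilon$ and uses no outside result. It gives a
query bound that holds on every run, and it saves a factor $e^\epsilon$ in the
tolerance. To complete the equivalence we also include a short proof of (a) in
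Section~\ref{sec:easy}. That proof is standard and we claim no novelty for it.

\paragraph{Related work.}
The input-independent component $\lambda$ is the one in Doeblin's minorization
for Markov chains. Balle et al.\ \cite{BBGN} use it, under the name
\emph{privacy blanket}, to analyse shuffling. Our replacement rule is a variant
of Chao's weighted reservoir sampling \cite{Chao}. That rule divides the weight
of a new item by the total weight seen so far, whereas we divide by the
\emph{expected} total weight, which is known in advance. The case of two
candidates is essentially the two-thinning identity of Dwivedi et al.\
(\cite{DFGR}, Proposition 3.1).

Choosing from a list of candidates is also a familiar way to compress private
reports, starting with the one-bit protocol of Bassily and Smith \cite{BS}. The
closest result is due to Bang and Lee (\cite{BL}, Section III). For classical
randomized response on bit strings, they show by a flow argument that upper and
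lower bounds on the likelihood ratio permit exact selection from a list of
fixed length, and they give an explicit rule for two candidates. Their selector
knows the input. For (b) we need a rule that reads only the approximate
likelihoods of the listed candidates.

The proof of (a) is randomized response \cite{Warner} followed by Hoeffding's
inequality. See \cite{DJW} for classical private mean estimation, and
(\cite{NBL}, Proposition 10) and (\cite{SW}, Section VII) for observables.

\section{Preliminaries}
We write $[k]=\{1,\dots,k\}$, and logarithms are natural. If two random
variables on the same probability space differ with probability at most
$\beta$, their laws are at total variation distance at most $\beta$.
Hoeffding's inequality \cite{Hoeffding} states that the average of $m$
independent $[-1,1]$-valued variables deviates from its mean by $s>0$ or more
with probability at most $2e^{-ms^2/2}$.

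\subsection{States and measurements}
A state $\rho$ is a positive semidefinite matrix of trace one. A $k$-ary
measurement (POVM) is a list $\M=(\M_1,\dots,\M_k)$ of positive semidefinite
matrices that sum to the identity $I$. Its outcome distribution $\M(\rho)$
gives $w$ the probability $\Tr(\M_w\rho)$, and has mean
$\E[\M(\rho)]=\sum_w w\,\Tr(\M_w\rho)$.

\subsection{Locally private measurements}
\begin{definition}[LDP measurement]
A measurement $\M$ is $\epsilon$-LDP if
$\Tr(\M_w\rho)\le e^\epsilon\,\Tr(\M_w\sigma)$ for every outcome $w$ and all
states $\rho,\sigma$.
\end{definition}
As $\rho$ varies, the extreme values of $\Tr(\M_w\rho)$ are the extreme
eigenvalues of $\M_w$. Writing $\lambda_w$ for the smallest eigenvalue, the
definition is thus equivalent to
\begin{equation}\label{eq:ldp}
\lambda_w I\le \M_w\le e^\epsilon\lambda_w I\qquad\text{for all }w.
\end{equation}
We assume $\epsilon>0$, since the outcome of a $0$-LDP measurement does not
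depend on the state and can be sampled with no query.

\subsection{Statistical queries to a quantum state}
\begin{definition}[QSQ oracle]
Given a Hermitian matrix $A$ with $\|A\|\le1$ and a tolerance $\tau$, the
oracle $\QStat_\rho(A,\tau)$ returns a real number $v$ with
$|v-\Tr(A\rho)|\le\tau$.
\end{definition}
Within this constraint the answers may be adversarial. They may depend on
everything the algorithm has done so far, but not on coins it has yet to toss.
Queries are \emph{non-adaptive} if all are chosen before any is answered.

\section{Private measurements and statistical queries simulate each other}
We now prove (a) and (b), in this order, and then pass from single queries and
measurements to whole algorithms.

\subsection{Answering a query with private measurements}\label{sec:easy}
Set $\kappa=\tanh(\epsilon/2)$, so that $(1+\kappa)/(1-\kappa)=e^\epsilon$.

\begin{theorem}\label{thm:easy}
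Let $A$ be Hermitian with $\|A\|\le 1$, let $\tau>0$ and $0<\beta<1$. If
$m\ge 2\log(2/\beta)/(\kappa\tau)^2$, then Algorithm~\ref{alg:easy} estimates
$\Tr(A\rho)$ within $\pm\tau$ with probability at least $1-\beta$. All its
measurements are $\epsilon$-LDP.
\end{theorem}

\begin{algorithm}[H]
\caption{Answering a query with $\epsilon$-LDP measurements}\label{alg:easy}
\textbf{Input} $m$ copies of $\rho$ and a query $A$.\\
\textbf{Output} An estimate of $\Tr(A\rho)$.
\begin{enumerate}
\item Measure each copy with the POVM $\frac12(I\pm\kappa A)$, whose outcomes
are $\pm1$.
\item Return the average outcome divided by $\kappa$.
\end{enumerate}
\end{algorithm}

\begin{proof}
Both POVM elements have their eigenvalues in
$[\frac{1-\kappa}2,\frac{1+\kappa}2]$, which gives privacy. Each outcome has
mean $\kappa\,\Tr(A\rho)$, so Hoeffding's inequality with $s=\kappa\tau$ gives
the accuracy.
\end{proof}

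To obtain (a) for a $k$-ary measurement $\M$, take $A=\frac1k\sum_w w\M_w$ and
tolerance $\tau/k$, and multiply the estimate by $k$. Step~1 then amounts to
performing $\M$ and, on outcome $w$, reporting $+1$ with probability
$\frac12(1+\kappa w/k)$. For $\epsilon\le2$ and $\beta\le1/2$ we have
$\kappa\ge\epsilon/3$ and $\log(2/\beta)\le2\log(1/\beta)$, so
\[
m\ge 36\,\frac{k^2\log(1/\beta)}{\epsilon^2\tau^2}
\]
copies suffice. Any other constant upper bounds on $\epsilon$ and on $\beta<1$
only change the factor $36$. Such bounds are implicit in (\cite{AK},
Theorem 4.1), whose proof uses them. Indeed, without a bound on $\epsilon$,
statement (a) would promise arbitrary accuracy from a single copy.

\subsection{Sampling a private measurement with queries}\label{sec:hard}
Let $\M$ be $\epsilon$-LDP. Discard the outcomes with $\M_w=0$, so that
$\lambda_w>0$ by \eqref{eq:ldp}. Put $r=\lceil e^\epsilon\rceil-1$ and
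\[
A_w=\frac{\M_w-\lambda_wI}{r\lambda_w},\qquad
Z_0=\sum_w\lambda_w,\qquad
Z_j=Z_0+\frac jr\,(1-Z_0)\quad\text{for } j\in[r].
\]
None of these quantities depends on $\rho$. By \eqref{eq:ldp} we have
$0\le A_w\le I$, so $A_w$ is a valid query. Since $\sum_w\M_w=I$, we also have
$0<Z_0\le Z_j\le Z_r=1$.

\begin{theorem}\label{thm:hard}
Let $\M$ be an $\epsilon$-LDP measurement. Algorithm~\ref{alg:hard} makes
$r=\lceil e^\epsilon\rceil-1$ non-adaptive queries of tolerance $\tau$ to
$\QStat_\rho$, and the law of its output is within total variation distance
$r\tau$ of $\M(\rho)$.
\end{theorem}

\begin{algorithm}[H]
\caption{Sampling an $\epsilon$-LDP measurement with $r$ queries}\label{alg:hard}
\textbf{Input} An $\epsilon$-LDP measurement $\M$, a tolerance $\tau$, and
access to $\QStat_\rho$.\\
\textbf{Output} An outcome of $\M$.
\begin{enumerate}
\item Draw candidates $w_0,\dots,w_r$ independently, each equal to $w$ with
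probability $\lambda_w/Z_0$.
\item Obtain $v_j=\QStat_\rho(A_{w_j},\tau)$ for all $j\in[r]$.
\item Set $y_0=w_0$. For $j=1,\dots,r$, draw $u_j$ uniformly from $[0,1]$. If
$u_j<v_jZ_0/Z_j$, \emph{switch} to $y_j=w_j$. Otherwise keep $y_j=y_{j-1}$.
\item Return $y_r$.
\end{enumerate}
\end{algorithm}

\begin{proof}
Let $p=\M(\rho)$ and $p_j(w)=\lambda_w+\frac jr\,(p(w)-\lambda_w)$, so that
$\sum_w p_j(w)=Z_j$.

Suppose first that the answers are exact, $v_j=\Tr(A_{w_j}\rho)$. We claim that
$y_j$ has law $p_j/Z_j$. This holds for $j=0$. Round $j$, independently of
$y_{j-1}$, switches to $w$ with probability
\[
\frac{\lambda_w}{Z_0}\cdot\frac{p(w)-\lambda_w}{r\lambda_w}\cdot\frac{Z_0}{Z_j}
=\frac{p_j(w)-p_{j-1}(w)}{Z_j}.
\]
Summing over $w$, we see that it makes no switch with probability
$Z_{j-1}/Z_j$. By induction,
\[
\Pr[y_j=w]=\frac{Z_{j-1}}{Z_j}\cdot\frac{p_{j-1}(w)}{Z_{j-1}}
+\frac{p_j(w)-p_{j-1}(w)}{Z_j}=\frac{p_j(w)}{Z_j}.
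\]
In particular, $y_r$ has law $p$.

For an arbitrary oracle, compare the run with the exact run on the same
candidates and the same $u_1,\dots,u_r$. The outputs agree unless some $u_j$
falls between $v_jZ_0/Z_j$ and $\Tr(A_{w_j}\rho)Z_0/Z_j$. This interval has
length at most $\tau$ and is fixed before $u_j$ is drawn. Hence the outputs
differ with probability at most $r\tau$.
\end{proof}

Since $r<e^\epsilon$, every tolerance $\tau\le\beta/e^\epsilon$ gives error at
most $\beta$. This covers the value $\tau=\beta/(3e^{2\epsilon})$ used in
\cite{AK}, and proves (b).

Like (b), Theorem~\ref{thm:hard} counts queries and does not bound classical
running time. Our simulator computes the numbers $\lambda_w$ from the
description of $\M$. The one in \cite{AK} instead samples and evaluates the
outcome distribution of a fixed state, which may be cheaper when $\M$ is given
implicitly.

The equivalence of the two learning models follows. As in \cite{AK}, a private
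learner applies each measurement to a fresh copy of $\rho$, and may choose it
in the light of earlier outcomes.

\begin{cor}
Let $\epsilon>0$ and $0<\beta<1$.
\begin{enumerate}
\item An algorithm making $t$ queries of tolerance $\tau$ can be run with
$t\lceil2\log(2t/\beta)/(\kappa\tau)^2\rceil$ measurements, each
$\epsilon$-LDP, so that all its queries receive valid answers with probability
at least $1-\beta$.
\item An algorithm performing $t$ measurements, each $\epsilon$-LDP, can be
simulated within total variation distance $\beta$ by $tr$ queries of tolerance
$\beta/(tr)$.
\end{enumerate}
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:easy} to each query, or Theorem~\ref{thm:hard} to each
measurement, with error $\beta/t$. Both guarantees hold conditionally on the
past, so the $t$ errors add up to at most $\beta$.
\end{proof}

\appendix
\section{Relative error of the simulation}
The proof of (b) in \cite{AK} shows along the way that every outcome
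probability is reproduced within a factor $1\pm\beta$. The equivalence does not
need this, but Algorithm~\ref{alg:hard} has the same property, again at a
larger tolerance.

\begin{prop}
Let $0<\beta\le1$ and $\tau\le\beta/(3r)$. The output of
Algorithm~\ref{alg:hard} satisfies $|\Pr[y_r=w]-p(w)|\le\beta\,p(w)$ for every
$w$, where $p=\M(\rho)$.
\end{prop}
\begin{proof}
Let $c_j=\Tr(A_{w_j}\rho)Z_0/Z_j$ and $\delta_j=\tau Z_0/Z_j$. Given the
candidates and the answers, round $j$ switches with some probability $s_j$,
where $|s_j-c_j|\le\delta_j$. With $s_0=1$, splitting according to the last
switch gives
\[
\Pr[y_r=w]=\sum_{j=0}^r
\E\Big[\mathbf 1\{w_j=w\}\,s_j\prod_{i>j}(1-s_i)\Big].
\]
For an upper bound, replace $s_j$ (when $j\ge1$) by $c_j+\delta_j$, and each
$1-s_i$ by $1-c_i+\delta_i$. For a lower bound, use the positive parts of
$c_j-\delta_j$ and $1-c_i-\delta_i$. In both cases the factor with index $i$
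now depends only on $w_i$, so the expectations factorize. We have
$\E[1-c_i]=Z_{i-1}/Z_i$ and $\delta_i\le\tau Z_{i-1}/Z_i$. The product over
$i>j$ therefore contributes at most $(1+\tau)^rZ_j$ to the upper bound and at
least $(1-\tau)^rZ_j$ to the lower bound. Furthermore,
\[
Z_0\Pr[w_0=w]+\sum_{j=1}^rZ_j\,
\E\big[\mathbf 1\{w_j=w\}(c_j\pm\delta_j)\big]=p(w)\pm r\tau\lambda_w .
\]
As $\lambda_w\le p(w)$, we conclude that
\[
1-2r\tau\le(1-\tau)^r(1-r\tau)\le\frac{\Pr[y_r=w]}{p(w)}
\le(1+\tau)^r(1+r\tau)\le e^{2r\tau}.
\]
The claim follows from $2r\tau\le2\beta/3$ and $e^{2\beta/3}\le1+\beta$.
\end{proof}

\end{document}
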